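\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[labelfont=bf]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\title{Output-Sensitive Construction of Decision Trees and Acyclic Decision
Graphs from Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durdymyradov and Moshkov considered six problems for decision rule systems with
$k$ attribute values and rule length $d$, and found the pairs $(k,d)$ for which
decision trees and acyclic decision graphs can be built in polynomial time. All
their negative results come from systems that force an exponentially large
output. We measure time in terms of $N$, the size of the system plus the minimum
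number of nodes in the output. For all fixed $k$ and $d$, we construct decision
trees for four of the six problems: in time $N^{O(1)}$ for two of them, and in
time $N^{O(\log\log N)}$ for two more. The latter bound holds even for unbounded
$k$. For the remaining two problems and every pair $(k,d)$ excluded by
Durdymyradov and Moshkov, time $N^{O(1)}$ is impossible unless
$\mathrm{FPT}=\mathrm{W[1]}$, and time $N^{O(\log\log N)}$ is impossible unless
3-SAT with $\nu$ clauses can be solved in time $2^{O(\nu^{0.9})}$. For acyclic
decision graphs, time $N^{O(1)}$ suffices for five problems and all fixed $k$
and $d$. For the sixth, the same conditional lower bounds hold when $k\ge 2$.
\end{abstract}

{\it Keywords}: decision rule system, decision tree, acyclic decision graph,
output-sensitive algorithm.

\section{Introduction\label{S1}}

This paper deals with the following question: if a system of decision rules has
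a small decision tree, can a comparably small tree be found quickly? Our
starting point is the work of Durdymyradov and Moshkov \cite{DM}.

Let $S$ be a system of rules of the form
$$(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_m}=\delta_m)\rightarrow\sigma .$$
A decision tree queries the attributes of an input in order to solve one of
three problems:
\begin{itemize}
\item All Rules ($AR$): list the rules whose left-hand sides are true.
\item All Decisions ($AD$): give such a rule for each decision that has one.
\item Some Rules ($SR$): give one such rule, if there is any.
\end{itemize}
Here an attribute takes only the values that occur for it in $S$. In the
extended variants $EAR$, $EAD$, and $ESR$, it can also take other values.

Theorems 1 and 2 of \cite{DM} describe the pairs $(k,d)$ for which trees and
acyclic decision graphs can be built in time polynomial in the size of $S$,
where $k$ is the maximum number of values of an attribute and $d$ is the maximum
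length of a rule. Every negative answer is obtained from systems all of whose
trees or graphs are exponentially large. These theorems therefore leave open
what can be done for the systems that do have small trees. The related papers
\cite{DMbounds,DMgreedy} study depth rather than the number of nodes.

We measure time in terms of $N$, the size of $S$ plus the minimum number of
nodes in a tree (or graph) solving the problem. This is the usual convention for
problems with large output \cite{JYP}. The closest earlier results belong to the
following directions:
\begin{itemize}
\item Recursive search for trees. The method of Ehrenfeucht and Haussler
\cite{EH}, see also Beame and Pitassi \cite{BP}, adapts to all six problems and
takes time $N^{O(\log N)}$. We know of no better earlier bound in the cases
excluded in \cite{DM}.
\item Approximate trees. Blanc, Lange, Qiao, and Tan \cite{BLQT} learn decision
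trees in almost polynomial time. Their trees may err on a small fraction of
uniformly distributed inputs, while ours must be correct on all inputs.
\item Proof search. If the rules are the negated clauses of an unsatisfiable
CNF, then trees for $SR$ correspond to tree-like resolution refutations. Short
refutations are hard to find under complexity assumptions \cite{AR,dR}. This
does not cover $k=d=2$, since a 2-CNF is easy to refute.
\end{itemize}

Table \ref{Tab1} compares our results with those of \cite{DM}.

\begin{table}[h!]
\centering
\begin{tabular}{l|ll|ll}
& \multicolumn{2}{c|}{Decision trees} & \multicolumn{2}{c}{Acyclic decision graphs}\\
Problem & Pairs in \cite{DM} & All other pairs & Pairs in \cite{DM} & All other pairs\\ \hline
$EAR$ & none & $N^{O(1)}$ & none & $N^{O(1)}$\\
$AR$ & $k=1$ & $N^{O(1)}$ & $k=1$ & $N^{O(1)}$\\
$EAD$ & none & $N^{O(\log\log N)}$ & none & $N^{O(1)}$\\
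$ESR$ & $d=1$ & $N^{O(\log\log N)}$ & all & --\\
$AD$ & $k=1$ & hard & $k=1$ & hard\\
$SR$ & $k=1$ or $d=1$ & hard & all & --
\end{tabular}
\caption{Pairs $(k,d)$ that have polynomial time algorithms by \cite{DM}, and
our results for every other fixed pair. ``Hard'' means that time $N^{O(1)}$
implies $\mathrm{FPT}=\mathrm{W[1]}$, and time $N^{O(\log\log N)}$ implies that
3-SAT with $\nu$ clauses is solvable in time $2^{O(\nu^{0.9})}$}
\label{Tab1}
\end{table}

The main result is the algorithm for $ESR$ and $EAD$. It is deterministic, uses
no complexity assumption, and takes time $N^{O(d^2\log\log N)}$ for arbitrary
$k$. In particular, it converts a monotone DNF of bounded width into an exact
decision tree in almost polynomial time. Under the assumptions in the table, the
bound on $d$ cannot be dropped from our results on trees. We do not know whether
the factor $\log\log N$ can be removed.

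There are six sections. Section \ref{S2} fixes the notation, and Section
\ref{S3} proves the lemmas behind the upper and lower bounds. Section \ref{S4}
is devoted to decision trees and Section \ref{S5} to acyclic decision graphs.
Section \ref{S6} lists open questions.

\section{Main Definitions and Notation\label{S2}}

We use the notions of \cite{DM}, in an equivalent form that treats the six
problems together. Let $\omega=\{0,1,2,\ldots\}$. All logarithms are binary.

\subsection{Decision Rule Systems}

A \emph{decision rule} $r$ has the form shown in the introduction, with distinct
attributes and $\delta_1,\ldots,\delta_m,\sigma\in\omega$. Its \emph{length} is
$m$ and its \emph{decision} is $\sigma$. We write $A(r)$ for the set of its
attributes and $K(r)$ for the set of equations on its left-hand side.

A \emph{decision rule system} $S$ is a finite nonempty set of rules. Let $A(S)$
be the set of its attributes, $n(S)=|A(S)|$, and $d(S)$ be the maximum length of
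its rules. We always assume that $n(S)>0$. For $a\in A(S)$, let $V_S(a)$ be the
set of values that occur for $a$ in $S$, and let $EV_S(a)=V_S(a)\cup\{*\}$,
where $*$ stands for any other value. Put $k(S)=\max_a|V_S(a)|$ and
$\Sigma(k,d)=\{S:k(S)=k,\ d(S)=d\}$. The length of the word that lists the
rules, with numbers in binary, is denoted $size(S)$.

A set of equations is \emph{consistent} if it gives no attribute two different
values. A consistent set $\alpha$ \emph{confirms} a rule $r$ if
$K(r)\subseteq\alpha$, and \emph{refutes} $r$ if $K(r)\cup\alpha$ is
inconsistent.

Each problem $C\in\{SR,AD,AR,ESR,EAD,EAR\}$ divides $S$ into \emph{classes}. For
$SR$ and $ESR$, the only class is $S$. For $AD$ and $EAD$, a class consists of
all rules with a given decision. For $AR$ and $EAR$, each rule forms its own
class. The set of \emph{admissible values} of an attribute $a$ is $V_S(a)$ for
$SR$, $AD$, and $AR$, and $EV_S(a)$ for the extended problems. An \emph{input}
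assigns an admissible value to each attribute.

\subsection{Decision Trees and Acyclic Decision Graphs}

An \emph{acyclic decision graph} is a finite rooted directed graph without
directed cycles, labeled as follows. Each terminal node carries a subset of $S$.
Each other node carries an attribute $a\in A(S)$ and has one leaving edge for
every admissible value of $a$. We say that this node \emph{queries} $a$. If the
graph is a tree, it is a \emph{decision tree}. A path $\xi$ from the root to a
terminal node is \emph{complete}, and $K(\xi)$ is the set of equations read
along it.

\begin{definition}
A tree or graph \emph{solves} the problem $C(S)$ if, for each complete path
$\xi$ with consistent $K(\xi)$, the label $Z$ of its terminal node has two
properties:
\begin{itemize}
\item $K(\xi)$ confirms every rule from $Z$.
\item $K(\xi)$ refutes every rule whose class is disjoint from $Z$.
\end{itemize}
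\end{definition}

Let $L_C(S)$ and $L^{DG}_C(S)$ be the minimum numbers of nodes in a tree and in
a graph solving $C(S)$. Clearly, $L^{DG}_C(S)\le L_C(S)$. By Lemma 8 of
\cite{DM},
\begin{equation}
L_{SR}(S)\le L_C(S)\le L_{EAR}(S).\label{E1}
\end{equation}
In a tree, a node that repeats an earlier query can be replaced with the subtree
for the known answer. We therefore assume that no path of a tree queries an
attribute twice. In graphs, repeated queries are allowed, as in \cite{DM}.

\begin{exmp}
Let $S=\{(a_i=0)\rightarrow j:1\le j\le i\le n\}\in\Sigma(1,1)$. The tree that
queries $a_n,a_{n-1},\ldots,a_1$ and stops at the first value $0$ solves
$EAD(S)$ and has $2n+1$ nodes. A tree that uses the opposite order needs $2^n$
terminal nodes.
\end{exmp}

\subsection{Output-Sensitive Algorithms}

Algorithms are deterministic and, as in \cite{DM}, create at most one node per
step. Put $N=size(S)+L_C(S)$ when a tree is required, and
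$N=size(S)+L^{DG}_C(S)$ when a graph is required. The number $N$ is not given to
the algorithm.

Our lower bounds use two hypotheses.
\begin{itemize}
\item[(H1)] There is no computable $f$ such that the existence of a $q$-clique
in a graph with $m$ vertices can be decided in time $f(q)m^{O(1)}$. This is
equivalent to $\mathrm{FPT}\ne\mathrm{W[1]}$ \cite{DF}.
\item[(H2)] Satisfiability of a 3-CNF with $\nu$ clauses cannot be decided in
time $2^{O(\nu^{0.9})}$.
\end{itemize}
We do not use the Exponential Time Hypothesis, refutations of which were
announced in 2026. The running time quoted for them in \cite{MIT} is
$2^{O(\nu/\sqrt{\log\nu})}$, which is compatible with (H2).

\section{Auxiliary Statements\label{S3}}

\subsection{Statements for Upper Bounds\label{S3.1}}

For All Rules with fixed $k$ and $d$, a counting argument is enough.

\begin{lemma}
\label{L1} Let $C\in\{AR,EAR\}$ and $S\in\Sigma(k,d)$. The tree that queries all
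attributes on every path has at most
$(n(S)+1)L^{DG}_C(S)^{(k+1)^d\log(k+1)}$ nodes.
\end{lemma}

\begin{proof}
Let $A'$ be the set of attributes with at least two admissible values. The tree
has at most $(n(S)+1)(k+1)^{|A'|}$ nodes. For $Z\subseteq S$, let $x(Z)$ be the
number of attributes from $A'$ that occur in $Z$. Let $\mathbf{Z}$ be the set of
rules confirmed by a uniformly random input. Then
$\Pr[\mathbf{Z}=Z]\le 2^{-x(Z)}$. Each rule lies in $\mathbf{Z}$ with
probability at least $(k+1)^{-d}$, so
$\mathbb{E}\,x(\mathbf{Z})\ge|A'|(k+1)^{-d}$. Each possible value of
$\mathbf{Z}$ labels a terminal node of any graph solving $C(S)$. By Jensen's
inequality,
$$L^{DG}_C(S)\ge\sum_Z\Pr[\mathbf{Z}=Z]\,2^{x(Z)}\ge
2^{\mathbb{E}\,x(\mathbf{Z})}\ge 2^{|A'|(k+1)^{-d}},$$
and the bound follows.
\end{proof}

For the rest of this subsection, fix $S$ and $C\in\{ESR,EAD,EAR\}$. A
\emph{state} is a consistent set $\alpha$ of equations $a=\delta$ with
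$a\in A(S)$ and $\delta\in EV_S(a)$. Attributes that do not occur in $\alpha$
are \emph{free}. For a set $J$ of attributes, put $J^*=\{a=*:a\in J\}$.

A rule is \emph{active} in $\alpha$ if $\alpha$ does not refute it and confirms
no rule of its class. An active rule has a free attribute. A rule that is not
active in $\alpha$ is not active in any larger state. A state without active
rules is \emph{final}.

Consider trees that start from a state $\alpha$ and query free attributes. The
state of a node consists of $\alpha$ and the equations on the path to this node.
Let $\lambda(\alpha)$ be the minimum number of terminal nodes in such a tree in
which all terminal states are final. Then $\lambda(\alpha)=1$ if $\alpha$ is
final, and otherwise
\begin{equation}
\lambda(\alpha)=\min_{a\text{ free}}\ \sum_{\delta\in EV_S(a)}
\lambda(\alpha\cup\{a=\delta\}).\label{E2}
\end{equation}
If $\alpha\subseteq\beta$, then $\lambda(\beta)\le\lambda(\alpha)$: in a tree
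for $\alpha$, skip the queries answered by $\beta$. The terminal states of a
tree solving $C(S)$ are final, so $\lambda(\emptyset)\le L_C(S)$. Conversely, a
tree that starts from $\emptyset$ and has final terminal states solves $C(S)$
when each terminal node is labeled with the rules confirmed by its state.

Now fix an integer $p\ge1$ and a \emph{level} $l(a)\in\omega$ for every
attribute. The \emph{threshold} of $a$ is
$$\theta(a)=2^{-2^{l(a)}}\le 1/2,$$
and $\theta(J)=\sum_{a\in J}\theta(a)$. Put $W(a)=V_S(a)$ if $l(a)>0$, and
$W(a)=EV_S(a)$ if $l(a)=0$. An attribute is \emph{deferrable} in $\alpha$ if it
is free and its level is positive. A \emph{cover} of $\alpha$ is a set of
deferrable attributes that meets $A(r)$ for every rule $r$ active in $\alpha$.

\begin{definition}
A state $\alpha$ is \emph{$s$-good} if there is a set $J$ of attributes
deferrable in $\alpha$, called a \emph{witness}, such that
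$$\lambda(\alpha\cup J^*)\le\min\{s,\,2^{p-\theta(J)}\}.$$
\end{definition}

Note that this is possible only for $s\ge1$.

\begin{lemma}
\label{L2} Let $\alpha$ be an $s$-good state.

(a) If $a$ is free, $\delta\in EV_S(a)$, and either $\delta=*$ or $l(a)=0$, then
$\alpha\cup\{a=\delta\}$ is $s$-good.

(b) Suppose that $\alpha$ has no cover $J$ with $\theta(J)\le p$. Then there is
a free attribute $a$ such that, for every $j\in\omega$, fewer than $2^{j+1}$
values $\delta\in EV_S(a)$ violate the following condition: $\delta\in W(a)$ and
$\alpha\cup\{a=\delta\}$ is $2^{-j}\theta(a)s$-good.
\end{lemma}

\begin{proof}
(a) Let $J$ be a witness for $\alpha$. If $a\in J$, then $l(a)>0$ and so
$\delta=*$. In every case, $\alpha\cup\{a=\delta\}\cup(J\setminus\{a\})^*$
contains $\alpha\cup J^*$. Hence $J\setminus\{a\}$ is a witness for the new
state.

(b) Take a witness $J$ that is maximal under inclusion, and put
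$\beta=\alpha\cup J^*$. Since $\lambda(\beta)\ge1$, we have $\theta(J)\le p$.
Hence $J$ is not a cover, and some rule active in $\alpha$ has no attribute in
$J$. The value $*$ confirms no new rules, so this rule is active in $\beta$.
Thus $\beta$ is not final.

Let $a$ attain the minimum in (\ref{E2}) for $\beta$, and put
$\lambda_\delta=\lambda(\beta\cup\{a=\delta\})$. Since $a\notin J$ and
$\lambda_\delta\le\lambda(\beta)$, the set $J$ witnesses that
$\alpha\cup\{a=\delta\}$ is $s'$-good for every $s'\ge\lambda_\delta$.

Let $l(a)=0$. Then
$\sum_{\delta\in EV_S(a)}\lambda_\delta=\lambda(\beta)\le s=2\theta(a)s$. So
fewer than $2^{j+1}$ of the numbers $\lambda_\delta$ exceed $2^{-j}\theta(a)s$.

Let $l(a)>0$. The set $J\cup\{a\}$ is not a witness for $\alpha$. Therefore
$$\lambda_*>2^{-\theta(a)}\lambda(\beta)\ge(1-\theta(a))\lambda(\beta),$$
and $\sum_{\delta\in V_S(a)}\lambda_\delta<\theta(a)s$. Fewer than $2^j$ of
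these summands exceed $2^{-j}\theta(a)s$. Counting also the value $*$, at most
$2^j$ values violate the condition.
\end{proof}

\subsection{Statements for Lower Bounds\label{S3.2}}

In this subsection, $G$ is a graph with $m$ vertices, $q\ge2$ and $\gamma\ge2$
are integers, and
$$\mu=\lceil\log m\rceil+(q\gamma)^5,\qquad t=\gamma\mu .$$
We call the instance $(G,q,\gamma)$ \emph{positive} if $G$ has a $q$-clique, and
\emph{negative} otherwise. Constants in $O(\cdot)$ may depend on $k$ and $d$,
but not on the instance. A \emph{node cover} of a hypergraph is a set of nodes
that meets every edge.

The first lemma is the reduction of Guruswami and Ren \cite{GR}, followed by
taking disjoint copies. We include the proof because we need specific
parameters.

\begin{lemma}
\label{L3} In time $2^{O(\mu)}$, one can construct a hypergraph $(U,E)$, without
empty edges or isolated nodes, with the following properties. For a positive
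instance, it has a node cover with at most $\mu^{2/5}\lceil\log\mu\rceil$ nodes.
For a negative instance, every node cover has at least $t$ nodes.
\end{lemma}

\begin{proof}
Put $c=\lceil\mu/\log\mu\rceil$ and choose a prime $\pi$ with
$2c^2\mu<\pi\le4c^2\mu$. Identify the vertices of $G$ with distinct vectors from
$\{0,1\}^\mu$. For $x\in\mathbb{F}_\pi$, put
$f_x(v)=\sum_{i=1}^{\mu}v_ix^{i-1}$. Two distinct vertices have the same image
for fewer than $\mu$ values of $x$. Hence, for any set of at most $2c$ vertices,
some $f_x$ is injective on this set.

Take the edges of $G$ as nodes. For each $x\in\mathbb{F}_\pi$ and each simple
graph $H$ on $\mathbb{F}_\pi$ with at most $c$ edges and no $q$-clique, form the
set
$$e_{x,H}=\{\{u,v\}\text{ an edge of }G:\ \{f_x(u),f_x(v)\}\text{ is not an
edge of }H\}.$$
There are at most $\pi(\pi^2+1)^c=2^{O(\mu)}$ pairs $(x,H)$ to examine. Each $H$
is tested by trying all subsets of its at most $2c$ non-isolated vertices. The
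edgeless graph $H$ gives a set that contains all nodes.

The $\binom q2$ edges of a $q$-clique of $G$ meet every $e_{x,H}$, since
otherwise $f_x$ would map this clique to a $q$-clique of $H$. Now suppose that
$G$ has no $q$-clique, and let $Q$ be a set of at most $c$ edges of $G$. Choose
$f_x$ injective on their endpoints, and let $H$ be the image of $Q$. Then $H$
has no $q$-clique and $Q\cap e_{x,H}=\emptyset$.

If some $e_{x,H}$ is empty, the instance is negative, and we output $t$ disjoint
one-element edges. Otherwise, we output $\gamma\lceil\log\mu\rceil$ disjoint
copies of the hypergraph with the edges $e_{x,H}$. The required bounds follow
from $q^2\gamma\le\mu^{2/5}$ and $c\gamma\lceil\log\mu\rceil\ge t$.
\end{proof}

To obtain prescribed values of $k$ and $d$, we use the system
$$Z_{k,d}=\{(z_1=\delta)\wedge\cdots\wedge(z_d=\delta)\rightarrow0:
\delta=0,\ldots,k-1\}$$
with new attributes $z_1,\ldots,z_d$. The next lemma turns a gap for node covers
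into a gap for the number of nodes. Koch, Strassle, and Tan \cite{KST} use set
cover in a similar way for the learning of decision trees.

\begin{lemma}
\label{L4} Let $k\ge2$ and $d\ge1$. In time $2^{O(\mu)}$, one can construct
$S_0\in\Sigma(k,d)$ such that $L_{AD}(S_0)\le2^{O(\mu)}$ for a positive instance
and $L^{DG}_{AD}(S_0)\ge2^{\gamma\mu}$ for a negative instance.
\end{lemma}

\begin{proof}
Take $(U,E)$ from Lemma \ref{L3} and give its edges $e$ distinct positive
numbers $\sigma_e$. Let $S_0$ consist of $Z_{k,d}$ and the rules
$(a_u=\delta)\rightarrow\sigma_e$ for $e\in E$, $u\in e$, and
$\delta\in\{0,1\}$. If $J$ is a node cover, then it is enough to query
$z_1,\ldots,z_d$ and the attributes $a_u$ with $u\in J$. This gives the upper
bound.

Every input confirms a rule with each decision $\sigma_e$. So the label of the
terminal node reached by the input prescribes the values of $a_u$ for all $u$
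from some node cover. For a negative instance, one label can therefore serve at
most a fraction $2^{-t}$ of the inputs.
\end{proof}

The next system has long rules. It uses the idea of cheat sheets due to
Aaronson, Ben-David, and Kothari \cite{ABK}: the information that makes the
problem easy is stored at an address that must first be computed.

\begin{lemma}
\label{L5} In time $2^{O(\mu)}$, one can construct a system $S_1$ with
$V_{S_1}(a)=\{0,1\}$ for all $a\in A(S_1)$ and the following properties.

(a) For a positive instance, $L_C(S_1)\le2^{O(\mu)}$ for all six problems $C$.

(b) For a negative instance, every rule has length at least $t$, and every set
of fewer than $t$ attributes is disjoint from $A(r)$ for some $r\in S_1$.
Consequently, $L_C(S_1)\ge2^{\gamma\mu}$ for all six problems $C$.
\end{lemma}

\begin{proof}
Take $(U,E)$ from Lemma \ref{L3}. Put $\rho=\lceil\log t\rceil$ and
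$\chi=\lceil\log(|E|+1)\rceil$, and fix a map $w\mapsto e_w$ of $\{0,1\}^\chi$
onto $E$. The attributes are $x^j_{u,v}$ for $1\le j\le\rho$ and $u,v\in U$, and
$y_{\varepsilon,i}$ for $\varepsilon\in\{0,1\}^\rho$ and $1\le i\le\chi$. For
each $\varepsilon\in\{0,1\}^\rho$ and $w\in\{0,1\}^\chi$, the system has a rule
$r_{\varepsilon,w}$ with decision $0$ and the following equations:
\begin{itemize}
\item $x^j_{u,v}=0$ for all $j$ with $\varepsilon_j=0$, $u\in e_w$, and $v\in U$;
\item $x^j_{u,v}=1$ for all $j$ with $\varepsilon_j=1$, $u\in U$, and $v\in e_w$;
\item $y_{\varepsilon,i}=w_i$ for $i=1,\ldots,\chi$.
\end{itemize}
Since there are no isolated nodes, each attribute occurs with both values.

(a) By (\ref{E1}), it suffices to consider $EAR$. Let $J$ be the node cover from
Lemma \ref{L3}. Query $x^j_{u,v}$ for all $j$ and all $u,v\in J$. These are
$\rho|J|^2=O(\mu)$ attributes. If $\varepsilon_j=0$ and $\varepsilon'_j=1$, then
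$r_{\varepsilon,w}$ and $r_{\varepsilon',w'}$ prescribe different values to
$x^j_{u,v}$ for $u\in J\cap e_w$ and $v\in J\cap e_{w'}$. Hence all unrefuted
rules now have the same $\varepsilon$. If there are such rules, query the
$\chi=O(\mu)$ attributes $y_{\varepsilon,i}$. At most one rule remains
unrefuted. Query its remaining attributes one at a time until it is refuted or
confirmed. The tree has $3^{O(\mu)}\cdot O(n(S_1))=2^{O(\mu)}$ nodes.

(b) The set $U$ is a node cover, so $|U|\ge t$. Since $e_w\ne\emptyset$, each
rule has length at least $|U|$. Let $Q$ be a set of fewer than $t\le2^\rho$
attributes. Choose $\varepsilon$ such that $Q$ contains no attribute
$y_{\varepsilon,i}$. For each $x^j_{u,v}\in Q$, mark $u$ if $\varepsilon_j=0$,
and mark $v$ otherwise. Fewer than $t$ nodes are marked, so some $e_w$ contains
no marked node. Then $A(r_{\varepsilon,w})\cap Q=\emptyset$.

It follows that a path with fewer than $t$ queries confirms no rule and leaves
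some rule unrefuted. A tree solving $SR(S_1)$ is thus a binary tree all of whose
complete paths have at least $t$ queries. It has at least $2^t$ nodes, and it
remains to apply (\ref{E1}).
\end{proof}

We now replace the long rules with rules of length two. The lower bound is a
weighted Prover--Delayer argument in the manner of \cite{BGL}.

\begin{lemma}
\label{L6} Let $k,d\ge2$. In time $2^{O(t)}$, one can construct
$S_2\in\Sigma(k,d)$ such that $L_{SR}(S_2)\le2^{O(t)}$ for a positive instance
and $L_{SR}(S_2)\ge2^{\gamma t}$ for a negative instance.
\end{lemma}

\begin{proof}
Take $\gamma$ copies of $S_1$ on disjoint sets of attributes, and call their
rules and attributes \emph{old}. For each old rule $r$, introduce $2^t$ new
attributes, called the \emph{guards} of $r$. The system $S_2$ consists of
$Z_{k,d}$ and, for every old rule $r$, guard $g$ of $r$, and equation $a=\delta$
from $K(r)$, the rules
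\begin{gather}
(g=1)\wedge(a=1-\delta)\rightarrow0,\label{E3}\\
(g=0)\wedge(z_1=1)\rightarrow0.\label{E4}
\end{gather}
Old attributes and guards have the values $0$ and $1$, and $S_2\in\Sigma(k,d)$.

Let the instance be positive. Query $z_1,\ldots,z_d$, and stop if a rule of
$Z_{k,d}$ is confirmed. Suppose that $z_1=1$. Take an old attribute $a$ and old
rules $r$ and $r'$ containing $a=0$ and $a=1$, respectively. Query $a$, one
guard of $r$, and one guard of $r'$. Any answers confirm a rule (\ref{E3}) or
(\ref{E4}).

Suppose that $z_1\ne1$, so that all rules (\ref{E4}) are refuted. Process the
copies one after another. In each copy, run a minimum tree for $AR(S_1)$, and
then query in turn all guards of the refuted old rules. An answer $1$ confirms a
rule (\ref{E3}), and we stop. If all answers are $0$, then all rules (\ref{E3})
of this copy are refuted, and we go to the next copy. After the last copy, the
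label is $\emptyset$. By Lemma \ref{L5}(a), the number of nodes is
$$O\bigl(\gamma L_{AR}(S_1)^\gamma|S_1|2^t\bigr)=2^{O(t)}.$$

Let the instance be negative, and let $\Gamma$ be a tree solving $SR(S_2)$. We
define a random complete path in $\Gamma$. The answers are $0$ for $z_1$ and $1$
for $z_2,\ldots,z_d$. A copy is \emph{open} until $t$ of its old attributes have
been queried or one of its guards has received the value $1$. After that, it is
\emph{closed}. An old rule is \emph{untouched} while none of its attributes has
been queried. The other answers are as follows.
\begin{itemize}
\item In an open copy, an old attribute receives a uniformly random bit. A guard
of an untouched rule $r$ receives $1$ with probability $1/i$, where $i$ is the
number of guards of $r$ not queried before this step. Other guards receive $0$.
\item In a closed copy, guards receive $0$. If the copy was closed by a guard of
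$r$, then the attributes of $r$ receive their values from $K(r)$. Other old
attributes receive $0$.
\end{itemize}
These answers never confirm a rule of $S_2$. So the terminal node is labeled
with $\emptyset$, and all rules of $S_2$ are refuted there.

Suppose that some copy is still open at the end. By Lemma \ref{L5}(b), it has an
untouched rule $r$ of positive length. Some guard of $r$ has not been queried,
because the last one would have received $1$. Then a rule (\ref{E3}) with this
guard is not refuted, a contradiction. Thus all copies are closed.

Fix a complete path of positive probability. In a copy closed by $t$ old
attributes, their answers contribute a factor $2^{-t}$ to the probability of the
path. In a copy closed by a guard of $r$, the guards of $r$ contribute, for some
$i$, the factor
$$\frac1i\prod_{j=i+1}^{2^t}\Bigl(1-\frac1j\Bigr)=2^{-t}.$$
Every complete path therefore has probability at most $2^{-\gamma t}$, and
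$\Gamma$ has at least $2^{\gamma t}$ terminal nodes.
\end{proof}

\begin{lemma}
\label{L7} Fix a problem $C$, a set of systems, and a type of output (trees or
graphs). Let $\eta=\mu$ or $\eta=\gamma\mu$. Suppose that, in time
$2^{O(\eta)}$, one can construct a system from this set whose minimum output has
at most $2^{O(\eta)}$ nodes for a positive instance and at least
$2^{\gamma\eta}$ nodes for a negative instance. Then, on this set of systems,
the output cannot be constructed in time $N^{O(1)}$ under (H1), or in time
$N^{O((\log N)^{1/50})}$ under (H2).
\end{lemma}

\begin{proof}
Run a supposed algorithm on the constructed system for $2^{\gamma\eta}-1$ steps.
The total time is $2^{O(\gamma^2\mu)}$. For a negative instance, the algorithm
cannot finish. For a positive instance, $N\le2^{O(\eta)}$, and we choose
$\gamma$ so that it does finish.

If its running time is $N^{O(1)}$, then a large enough constant $\gamma$
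suffices. We decide the existence of a $q$-clique in time $2^{O(q^5)}m^{O(1)}$,
contrary to (H1).

Let its running time be $N^{O((\log N)^{1/50})}$. Given a 3-CNF with $\nu$
clauses, put $q=\lceil\nu^{1/7}\rceil$ and $\gamma=\lceil\nu^{1/50}\rceil$.
Divide the clauses into $q$ groups of size at most $\lceil\nu/q\rceil$. A vertex
of $G$ is a group together with a choice of one literal in each of its clauses,
with no two complementary literals. Two vertices are adjacent if they belong to
different groups and have no complementary literals. Then $G$ has a $q$-clique
if and only if the formula is satisfiable, and $\mu=O(\nu^{6/7})$. For a
positive instance, $\log N=O(\gamma\mu)=o(\nu)$, so $(\log N)^{1/50}=o(\gamma)$
and the algorithm finishes when $\nu$ is large. Since
$\gamma^2\mu=O(\nu^{1/25+6/7})=O(\nu^{0.9})$, this contradicts (H2).
\end{proof}

\section{Construction of Decision Trees\label{S4}}

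In Sections \ref{S4.1} and \ref{S4.2}, $C\in\{ESR,EAD,EAR\}$, the system $S$ is
arbitrary, $d=d(S)$, and $k=k(S)$.

The recursion of \cite{EH,BP} is slow because it tries all $n(S)$ attributes at
a step where the size of the required tree may only halve. We change it in two
ways. First, a recursive call for an attribute $a$ receives at most a fraction
$\theta(a)$ of the current budget, and only few attributes have large
thresholds. Second, the search may stop at a state that is not final, provided
that it finds a light cover there. The thresholds in this cover are then raised,
much as weights are promoted in Littlestone's algorithm Winnow \cite{Lit}.

\subsection{Algorithm $\mathcal{A}_{search}$\label{S4.1}}

Here $p$ and the levels are fixed. For a hypergraph with weighted nodes and
nonempty edges of size at most $d$, the algorithm of Bar-Yehuda and Even
\cite{BE} finds in polynomial time a node cover whose weight is at most $d$
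times the minimum. If a state $\alpha$ has a cover, apply this algorithm to the
sets of deferrable attributes of the active rules, with the weights $\theta$.
Denote the resulting cover by $B(\alpha)$.

The following algorithm takes a state $\alpha$ and a budget
$s\in\{1,2,4,\ldots\}$. It either fails or returns a tree that starts from
$\alpha$. At the beginning, the current node is the root.

\medskip\noindent\emph{Algorithm} $\mathcal{A}_{search}(\alpha,s)$
\medskip

\noindent Step 1. If $\alpha$ has a cover and $\theta(B(\alpha))\le dp$, make
the current node terminal and return the tree.

\smallskip\noindent Step 2. Test the free attributes in the order of
nondecreasing thresholds until one is accepted. If none is accepted, fail. To
test $a$, set $\Delta=EV_S(a)$ and perform the following stage for
$j=\lceil\log(k+1)\rceil,\ldots,1,0$:
\begin{itemize}
\item Put $s'=2^{-j}\theta(a)s$. If $s'\ge1$, call
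$\mathcal{A}_{search}(\alpha\cup\{a=\delta\},s')$ for each
$\delta\in\Delta\cap W(a)$, and remove $\delta$ from $\Delta$ if the call
returns a tree.
\item If now $|\Delta|\ge2^{j+1}$, reject $a$ and end its test.
\end{itemize}
The attribute is accepted if it passes all stages. In this case, $|\Delta|\le1$.

\smallskip\noindent Step 3. Label the current node with the accepted attribute
$a$. For each removed value $\delta$, attach the returned tree to the edge
$\delta$. We call this edge a \emph{side edge}. Its \emph{ratio} is
$2^{-j}\theta(a)$, where $j$ is the stage at which $\delta$ was removed. If
$\Delta=\emptyset$, return the tree. If $\Delta=\{\delta\}$, we call the edge
$\delta$ the \emph{main edge}. Make its end the current node, add $a=\delta$ to
$\alpha$, and go to Step 1 with the same $s$.

\begin{lemma}
\label{L8} Let $M\ge\max\{1,\sum_{a\in A(S)}\theta(a)^2\}$.

(a) If $\alpha$ is $s$-good, then $\mathcal{A}_{search}(\alpha,s)$ returns a
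tree.

(b) In any returned tree, each terminal state $\beta$ has the cover $B(\beta)$
with $\theta(B(\beta))\le dp$. The product of the ratios along each complete
path is at least $1/s$. At a node that queries $a$, the sum of the fifth powers
of the ratios of the side edges is at most $\theta(a)^2$.

(c) Whether or not it fails, $\mathcal{A}_{search}(\alpha,s)$ involves at most
$s^{9+2\log M}$ calls in total, including the initial one.
\end{lemma}

\begin{proof}
(a) We use induction on the number of free attributes, for all $s$ at once. If
the algorithm does not stop at Step 1, then $\alpha$ has no cover $J$ with
$\theta(J)\le p$. By the induction hypothesis, the attribute from Lemma
\ref{L2}(b) passes all stages if it is tested. So some attribute $a$ is
accepted. If $l(a)>0$, then $*$ is never removed from $\Delta$, and the main
edge has the value $*$. By Lemma \ref{L2}(a), the state at the end of the main
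edge, if there is one, is $s$-good. The induction hypothesis applies to it.

(b) The first claim follows from Step 1. Along a path, the budget starts at $s$,
is multiplied by the ratio at each side edge, and stays at least $1$. This gives
the second claim. At the start of stage $j$, we have $|\Delta|<2^{j+2}$. Hence
the sum in the third claim is at most
$$\sum_{j\ge0}2^{j+2}\bigl(2^{-j}\theta(a)\bigr)^5\le8\theta(a)^5\le\theta(a)^2.$$

(c) Put $\kappa=9+2\log M$ and use induction on $s$. For $s=1$, there are no
recursive calls. Let $s\ge2$, and consider the tests performed by the initial
call itself. An execution of Step 2 that tests $a$ either fails or accepts an
attribute $a'$ with $\theta(a')\ge\theta(a)$. There are at most
$M\theta(a)^{-2}$ such attributes $a'$, and each is accepted at most once. So
$a$ is tested at most $M\theta(a)^{-2}+1\le2M\theta(a)^{-2}$ times. By the
induction hypothesis, one test of $a$ involves at most
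$$\sum_{j\ge0}2^{j+2}\bigl(2^{-j}\theta(a)s\bigr)^\kappa
\le8\theta(a)^\kappa s^\kappa$$
calls. Since $\theta(a)^{\kappa-2}\le2^{4-\kappa}\theta(a)^2$, the total is at
most
$$1+16Ms^\kappa\sum_a\theta(a)^{\kappa-2}\le1+2^{8-\kappa}M^2s^\kappa
=1+s^\kappa/2\le s^\kappa .$$
This completes the induction.
\end{proof}

\subsection{Algorithm $\mathcal{A}_{rounds}$\label{S4.2}}

Put $\ell=\lceil\log\log(n(S)+3)\rceil\ge1$. The algorithm makes attempts with
$p=1,2,\ldots$ until one succeeds. During an attempt, it grows a tree in which
every terminal node has its own assignment of levels.

\medskip\noindent\emph{Algorithm} $\mathcal{A}_{rounds}$ (one attempt)
\medskip

\noindent Start with a single node that has the state $\emptyset$ and all levels
equal to $\ell$. While some terminal state is not final, perform the following
round.

For each node that is terminal at the start of the round and has a non-final
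state $\alpha$, run $\mathcal{A}_{search}(\alpha,2^p)$ with the levels of this
node. If it fails, abandon the attempt. Otherwise, replace the node with the
returned tree. A terminal node of this tree with the state $\beta$ inherits the
levels, except that the level of each attribute from $B(\beta)$ decreases by
one.

When all terminal states are final, label each terminal node with the rules
confirmed by its state and output the tree.

\begin{theorem}
\label{T1} Let $C\in\{ESR,EAD,EAR\}$, let $S$ be a decision rule system, and let
$d=d(S)$. The algorithm $\mathcal{A}_{rounds}$ constructs a decision tree that
solves $C(S)$ and has at most $8(2L_C(S))^{14d^2\ell}$ nodes. Its running time
is $N^{O(d^2\log\log N)}$, where the hidden constant is absolute.
\end{theorem}

\begin{proof}
An output tree has final terminal states, so it solves $C(S)$. We first consider
an arbitrary attempt, successful or not.

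\emph{Number of rounds.} Suppose that a rule $r$ is active at a terminal node
after $i$ rounds. Then it was active at all earlier nodes of the path. In each
round, the cover $B(\beta)$ on this path therefore contained an attribute of
$r$, and the sum of the levels of the attributes of $r$ decreased. This sum is
nonnegative and was initially at most $d\ell$, so $i\le d\ell$. Thus there are
at most $R=d\ell+1\le2d\ell$ rounds.

\emph{Thresholds.} Initially, $\theta(a)\le1/n(S)$ and
$\sum_a\theta(a)^2\le1$. Decreasing $l(a)$ by one replaces $\theta(a)^2$ with
$\theta(a)$. So, along a path, one round increases $\sum_a\theta(a)^2$ by at
most $\theta(B(\beta))\le dp$. This sum never exceeds $M=1+Rdp$.

\emph{Number of nodes.} Give each side edge the weight equal to the fifth power
of its ratio. Give the main edge leaving a node that queries $a$ the weight
$1-\theta(a)^2$, with the threshold used when the node was labeled. By Lemma
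\ref{L8}(b), the weights of the edges leaving a node have sum at most $1$.
Define the weight of a complete path as the product of the weights of its edges.
Then the weights of all complete paths have sum at most $1$.

By Lemma \ref{L8}(b), the side edges of a complete path contribute a factor of
at least $2^{-5p}$ per round. The attributes on the path are distinct, and their
levels do not change after they are queried. Since $1-x\ge2^{-2x}$ for
$0\le x\le1/2$, the main edges contribute at least $2^{-2M}$ in total. Hence, at
any moment, the number of terminal nodes is at most
\begin{equation}
2^{5pR+2M}\le4\cdot2^{7Rdp}\le4\cdot2^{14d^2\ell p}.\label{E5}
\end{equation}
Each non-terminal node has at least two leaving edges, so the total number of
nodes is at most twice this bound.

\emph{Termination and time.} If $2^p\ge\lambda(\emptyset)$, then every state is
$2^p$-good for any levels, with the empty witness. By Lemma \ref{L8}(a), such an
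attempt succeeds. Since $\lambda(\emptyset)\le L_C(S)$, every attempt made has
$2^p\le2L_C(S)$. This proves the bound on the number of nodes.

In one attempt, $\mathcal{A}_{search}$ is started at most $R$ times the bound
(\ref{E5}). By Lemma \ref{L8}(c), each start involves at most
$2^{p(9+2\log M)}$ calls. Apart from recursion, a call takes time polynomial in
$size(S)+p$. It remains to note that $p\le\log(2N)$, $\ell=O(\log\log N)$, and
$\log M=O(\log d+\log\log N)$.
\end{proof}

\begin{remark}
Write each term of a monotone DNF as a rule in which all values are $1$, and
read $*$ as $0$. Up to the terminal labels, the trees solving $ESR$ are then
exactly the decision trees computing the DNF. So a monotone DNF of bounded width
can be converted into an equivalent decision tree in time $N^{O(\log\log N)}$,
where $N$ is the size of the DNF plus the size of its smallest decision tree.
\end{remark}

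\subsection{Classification of Pairs $(k,d)$\label{S4.3}}

Following \cite{DM}, let $P_{DT}(C)$ be the set of pairs $(k,d)$ for which a
tree solving $C(S)$ can be constructed for $S\in\Sigma(k,d)$ in time polynomial
in $size(S)$. By Theorem 1 of \cite{DM}, $P_{DT}(SR)$ consists of the pairs with
$k=1$ or $d=1$, and $P_{DT}(AD)$ consists of the pairs with $k=1$. Define
$Q_{DT}(C)$ in the same way with the time bound $N^{O(\log\log N)}$. Clearly,
$P_{DT}(C)\subseteq Q_{DT}(C)$.

\begin{theorem}
\label{T2} (a) $Q_{DT}(C)=(\omega\setminus\{0\})^2$ for
$C\in\{AR,EAR,ESR,EAD\}$. For $AR$ and $EAR$, time $N^{O(1)}$ suffices for every
fixed pair $(k,d)$.

(b) Let $C\in\{SR,AD\}$ and
$(k,d)\in(\omega\setminus\{0\})^2\setminus P_{DT}(C)$. Trees solving $C(S)$ for
$S\in\Sigma(k,d)$ cannot be constructed in time $N^{O(1)}$ under (H1), or in
time $N^{O((\log N)^{1/50})}$ under (H2). In particular, (H2) implies
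$Q_{DT}(C)=P_{DT}(C)$.

(c) For each of the six problems, the same two lower bounds, under (H1) and (H2)
respectively, hold for systems with $k(S)=2$ and unbounded $d(S)$.
\end{theorem}

\begin{proof}
(a) For $ESR$ and $EAD$, apply Theorem \ref{T1}. For $AR$ and $EAR$, query all
attributes and label each terminal node with the confirmed rules. By Lemma
\ref{L1} and the inequality $L^{DG}_C(S)\le L_C(S)$, this takes time $N^{O(1)}$,
with the exponent depending on $k$ and $d$.

(b) For $AD$, we have $k\ge2$. Apply Lemma \ref{L7} with $\eta=\mu$ to the
system from Lemma \ref{L4}, using $L_{AD}(S_0)\ge L^{DG}_{AD}(S_0)$. For $SR$,
we have $k,d\ge2$. Apply Lemma \ref{L7} with $\eta=t$ to the system from Lemma
\ref{L6}.

(c) Apply Lemma \ref{L7} with $\eta=\mu$ to the system from Lemma \ref{L5}.
\end{proof}

\section{Construction of Acyclic Decision Graphs\label{S5}}

Unlike a tree, a graph can forget the answers that it no longer needs. For $EAD$
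and $EAR$, this gives a polynomial bound with no restriction on $k$ or $d$.

\begin{lemma}
\label{L9} Let $C\in\{EAD,EAR\}$. For any decision rule system $S$, one can
construct in time $N^{O(1)}$ an acyclic decision graph that solves $C(S)$ and
has at most $size(S)L^{DG}_C(S)$ nodes.
\end{lemma}

\begin{proof}
For a state $\alpha$, let $\mathcal{D}(\alpha)$ be the set of classes that
contain a rule confirmed by $\alpha$. Call $\alpha$ \emph{irreducible} if
$\mathcal{D}(\beta)\ne\mathcal{D}(\alpha)$ for every proper subset $\beta$ of
$\alpha$. The map $\mathcal{D}$ is monotone. So, by deleting equations one at a
time, we can find in any state an irreducible subset with the same value of
$\mathcal{D}$.

There are at most $L^{DG}_C(S)$ irreducible states. Indeed, extend an
irreducible state $\alpha$ to an input by giving all free attributes the value
$*$. Let $Z$ be the label that this input reaches in a minimum graph. All rules
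of $Z$ are confirmed by $\alpha$, and $Z$ meets every class from
$\mathcal{D}(\alpha)$. By irreducibility, $\alpha=\bigcup_{r\in Z}K(r)$. Thus
different irreducible states lead to different terminal nodes.

Let $r_1,\ldots,r_m$ be the rules of positive length. The graph consists of
blocks $(j,\alpha)$, where $0\le j\le m$ and $\alpha$ is irreducible. We create
only the blocks reachable from $(0,\emptyset)$. For $1\le j\le m$, the block
$(j-1,\alpha)$ queries the attributes of $r_j$ in turn, as in Section 5 of
\cite{DM}. An answer that refutes $r_j$ leads to the block $(j,\alpha)$. If all
answers agree with $K(r_j)$, we go to $(j,\alpha')$, where $\alpha'$ is an
irreducible subset of $\alpha\cup K(r_j)$ with the same value of $\mathcal{D}$.
If $\alpha\cup K(r_j)$ is inconsistent, we take $\alpha'=\alpha$. The block
$(m,\alpha)$ is a terminal node labeled with all rules confirmed by $\alpha$.

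Along a complete path $\xi$ with consistent $K(\xi)$, the current $\alpha$ is
always contained in $K(\xi)$, and $\mathcal{D}(\alpha)$ never decreases. After
the block for $r_j$, either this rule is refuted by $K(\xi)$ or its class lies
in $\mathcal{D}(\alpha)$. Rules of length $0$ belong to every label. So the
graph solves $C(S)$. For each irreducible state, it has at most
$1+\sum_j|K(r_j)|\le size(S)$ nodes, and each block is built in polynomial time.
\end{proof}

\begin{theorem}
\label{T3} Fix $k,d\ge1$ and consider acyclic decision graphs solving $C(S)$ for
$S\in\Sigma(k,d)$.

(a) If $C\ne AD$ or $k=1$, they can be constructed in time $N^{O(1)}$.

(b) If $C=AD$ and $k\ge2$, they cannot be constructed in time $N^{O(1)}$ under
(H1), or in time $N^{O((\log N)^{1/50})}$ under (H2).
\end{theorem}

\begin{proof}
(a) For $SR$ and $ESR$, and for $AD$ with $k=1$, Theorem 2 of \cite{DM} gives
time polynomial in $size(S)$. For $EAD$ and $EAR$, apply Lemma \ref{L9}. For
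$AR$, use the tree from Lemma \ref{L1}.

(b) Apply Lemma \ref{L7} with $\eta=\mu$ to the system from Lemma \ref{L4},
using $L^{DG}_{AD}(S_0)\le L_{AD}(S_0)$.
\end{proof}

\section{Conclusion\label{S6}}

We have separated two obstacles to the construction of decision trees from rule
systems with fixed $k$ and $d$: the size of the output and the difficulty of the
search. For $AR$ and $EAR$, only the first is present. For $ESR$ and $EAD$, the
second costs at most a factor $O(\log\log N)$ in the exponent. For $SR$ and
$AD$, under (H1) or (H2), the search is difficult in every case excluded in
\cite{DM}.

It remains open whether trees for $ESR$ and $EAD$ can be constructed in time
$N^{O(1)}$ for fixed $k$ and $d$, even for $EAD$ with $k=d=1$. It would also be
useful to derive the lower bounds against time $N^{O(1)}$ from
$\mathrm{P}\ne\mathrm{NP}$ alone.

\end{document}
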